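# An Entropy Law for Learning-Augmented Online Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online bin packing with items drawn from an unknown distribution, the best achievable regret depends on whether the number of items is known in advance. We determine the value of partial knowledge. Suppose the horizon lies in a given set $S$ with largest element $N$. We show that the minimax regret is $\Theta\big(\sqrt{N(1+H(S))}\big)$ for every $S$, where $H(S)$ is the Shannon entropy of the gaps between consecutive elements of $S$. When $S$ is a prediction that may be wrong, we find the optimal tradeoff between consistency and robustness: their product is $\Theta(N\log N)$. The algorithm runs in polynomial time and also handles random-order inputs. The upper and lower bounds both rest on majorizing measures on the time axis.

## 1 Introduction

An online algorithm that learns from stochastic input faces two unknowns: the distribution of the input and its length. In many learning problems the second is harmless, because the doubling trick removes it at the cost of a constant factor. Online bin packing is an exception. When the number of items $T$ is unknown, Shor [19] proved that regret $\Omega(\sqrt{T\log T})$ is unavoidable, even for uniformly distributed sizes. Rhee and Talagrand [18] obtained $O(\sqrt T\log^{3/4}T)$ for an arbitrary unknown distribution. Liu and Li [14] showed that knowing $T$ exactly brings the regret down to $O(\sqrt T)$.

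A learned forecast of $T$ falls between these extremes. It may be a short list of candidates, a confidence interval, or a union of intervals, and it may miss the true value. We therefore ask: *how much is an imperfect prediction of the horizon worth, and what does it cost to rely on it?*

In our model, items of sizes $X_1,\dots,X_T\in(0,1]$ arrive one at a time, and each must be placed irrevocably in a bin of capacity one. Let $\mathrm{ALG}_T$ be the number of nonempty bins at the end, and let $\mathrm{OPT}_T$ be the offline optimum. The *regret* is
$$\mathrm{Reg}(T)=\mathbb E[\mathrm{ALG}_T-\mathrm{OPT}_T].$$
Our upper bounds assume only that the items are exchangeable, which covers both i.i.d. and random-order inputs. Our lower bounds use i.i.d. items from a known distribution.

A *prediction* is a set $S=\{T_1<\dots<T_K=N\}$ of positive integers. Its *gaps* are $g_i=T_i-T_{i-1}$, where $T_0=0$. Define
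$$H(S)=\sum_{i=1}^K\frac{g_i}{N}\log\frac N{g_i},\qquad \Gamma(S)=N(1+H(S))=\sum_{i=1}^K g_i\log\frac{2N}{g_i}.$$
Adapting the terminology of [17], the *consistency* of an algorithm is its worst regret over $T\in S$. Its *robustness* is its worst regret over all $T\le N$.

Throughout, $\log$ has base two. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

### 1.1 Our Contributions

We show that, for every prediction $S$, the best possible consistency is
$$\Theta\big(\sqrt{\Gamma(S)}\big).$$
This is the minimax regret when the horizon is promised to lie in $S$. To our knowledge, the only earlier bounds for general $S$ are those inherited from the two extremes above.

We also determine the price of trusting $S$. For every $\lambda$ between $\sqrt{1+H(S)}$ and $\sqrt{\log 2N}$, our algorithm has consistency $O(\lambda\sqrt N)$ and robustness $O(\sqrt N\log N/\lambda)$. No algorithm with this consistency has asymptotically better robustness.

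Section 2 develops a load-balancing routine that is accurate at prescribed times. Section 3 turns it into a packing algorithm and derives a loss function for horizon predictors. Section 4 proves the lower bounds.

### 1.2 Applicability of the entropy formula

| Prediction $S$ | Minimax regret |
|---|---|
| one horizon $N$ | $\Theta(\sqrt N)$ |
| $\{1,2,4,\dots,N\}$ | $\Theta(\sqrt N)$ |
| $K$ evenly spaced horizons | $\Theta(\sqrt{N\log 2K})$ |
| the interval $\{N-W,\dots,N\}$ | $\Theta(\sqrt{N+W\log N})$ |
| all of $\{1,\dots,N\}$ | $\Theta(\sqrt{N\log N})$ |

Thus a forecast with relative error $1/\log N$ is as good as the exact horizon. On the other hand, a forecast with any fixed relative error improves the regret by only a constant factor over having no forecast. Since $H(S)\le\log K$, evenly spaced candidates are the hardest list of a given length.

### 1.3 Related Work

Shor [20] matched his lower bound for uniform sizes through an online balls-into-buckets problem, and our reduction is in that spirit. Packing new items into a template computed from old ones is an idea used in [18, 14, 5]. Integer sizes are treated in [9], and prophet, random-order and sample-based models in [23]. Predictions of size frequencies, rather than of the horizon, are studied in [3]. Horizon uncertainty has also been studied in prediction with expert advice [16] and in resource allocation [6].

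Balancing sibling dyadic intervals goes back to Ajtai, Komlós and Tusnády [1], and online versions appear in [10, 7]. Our routine lets the strength of each level vary over time, which is what allows it to exploit $S$. Obtaining a majorizing measure by convex duality is an idea of Fernique (see [21]). Our main lower bound uses Shor's reduction to planar matching [19] and a stopped multiscale test function in the style of [1, 21]. The new step is to adapt its scales and amplitudes to an arbitrary set $S$.

## 2 Balancing at Prescribed Times

We begin with a problem about balls and buckets. Fix a power of two $n\ge4$, and let $m$ be the power of two in $[\sqrt n,2\sqrt n)$. Independent uniform points $V_1,\dots,V_n\in(0,m]$ arrive, and each is assigned to a bucket $j\in[m]$. We want $V_t\le j$ for most points, and we want the loads to be nearly equal at certain prescribed times.

A *dyadic interval* is a set of integers $I=(a,a+\tau]$, where $\tau$ is a power of two dividing $a$. If $a\ge3\tau$, its *window* is $I^-=(a-3\tau,a]$.

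**Definition 1.** A *request* is a triple $(I,d,\mu)$. Here $I\subseteq[n]$ is a dyadic interval that has a window and has $|I|\ge m$, the number $d$ is positive, and $\mu\ge0$ is a function supported on $I^-$ with
$$\sum_s\mu(s)=\frac{|I|}{d},\qquad \max_s\mu(s)\le\frac2d\Big(\frac{|I|}m\Big)^{1/4}.\tag{1}$$
The *price* of a finite family $\mathcal R$ of requests is
$$P(\mathcal R)=\sum_{s=1}^n\Big(\sum_{(I,d,\mu)\in\mathcal R}\mu(s)^2\Big)^{1/2}.$$
The family *serves time $t$ with error $B$* if the following holds. For each power of two $\tau\in[m,t/4]$, it contains a request $(I,d_\tau,\mu)$ with $t\in I$ and $|I|=\tau$, and these requests satisfy $\sum_\tau d_\tau^2\le B^2$.

Informally, a request spends effort $\mu$ just before $I$, so that fluctuations on the time scale $|I|$ contribute only $d$ to the imbalance. Simultaneous efforts add in $\ell_2$, so it pays to make them coincide. The price is subadditive under unions.

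### 2.1 The Balance algorithm

Let $L_j(t)$ be the load of bucket $j$ after $t$ points. For a dyadic interval $J\subseteq[m]$ with $|J|\ge2$, let $Z_J(t)$ be the load of its left half minus the load of its right half. For $h=1,\dots,\log m$, put $m_h=m/2^h$. For a request $(I,d,\mu)$, put $\rho_h=|I|m_h/d^2$. Define
$$\sigma_h(t)=\min\Big\{\frac{2^{3h/4}}{32},\ \max_{(I,d,\mu)\in\mathcal R:\ \rho_h\ge1}m\,\mu(t)\rho_h^{-1/4}\Big\},\qquad R_t=2\Big(\sum_h\sigma_h(t)^2\Big)^{1/2},$$
where an empty maximum is zero.

> **Algorithm 1: Balance**, step $t$.
>
> 1. Set $y(0)=y(m)=0$.
> 2. Visit the dyadic intervals $J=(i,k]\subseteq[m]$ of length $2^h\ge2$, longest first. With $\bar y=(y(i)+y(k))/2$, set
> $$w_J(t)=1-|\bar y|/R_t,\qquad y\big(\tfrac{i+k}2\big)=\bar y-\sigma_h(t)\,w_J(t)\operatorname{sgn}Z_J(t-1).$$
> Here $\operatorname{sgn}0=0$, and $w_J(t)=1$ if $R_t=0$.
> 3. Set $\beta(j)=j+y(j)-R_t$. Let $V'\in(\beta(0),\beta(m)]$ be congruent to $V_t$ modulo $m$.
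> 4. Choose the bucket $j$ with $\beta(j-1)<V'\le\beta(j)$. Call the point *wrapped* if $V'\ne V_t$.

Since $\sigma_h(t)\le R_t/2$, induction gives $|y|<R_t$ whenever $R_t>0$. Hence $\beta(j)\le j$.

Passing from $J$ to one of its halves changes the average slope of $\beta$ by at most $2\sigma_h(t)/2^h\le2^{-h/4}/16$. These changes sum to less than $1/2$. So all slopes lie in $[1/2,3/2]$, and step 4 is well defined.

**Lemma 1.** *In Balance, an unwrapped point assigned to bucket $j$ has $V_t\le j$. The expected number of wrapped points is at most $4P(\mathcal R)$. If $\mathcal R$ serves $t$ with error $B$, then*
$$\mathbb E\sum_{j=1}^m|L_j(t)-t/m|\lesssim m+B.$$

To prove this, we first show that the damping factors $w_J(t)$ are rarely small.

**Lemma 2.** *For all $J$ and $t$, we have $\mathbb E\,w_J(t)^{-16}\le C$.*

*Proof.* The sequence of buckets can be generated, with the same law, by sending each point down the dyadic tree using independent random numbers at each node. A point that reaches $J=(i,k]$ at time $s$ goes left with probability
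$$\frac12-\frac{\sigma_h(s)w_J(s)}{\beta(k)-\beta(i)}\operatorname{sgn}Z_J(s-1).$$
Condition on all random numbers of the strict ancestors of $J$. This fixes the times at which points reach $J$, as well as $y(i)$ and $y(k)$ at all times. Then $Z_J$ is a Markov chain started at zero whose transitions are invariant under negation. So the sign of $Z_J(t-1)$ is conditionally symmetric.

Assume $R_t>0$, and put $\eta_h=\sigma_h(t)/R_t\le1/2$. Consider the convex function $\Phi(z)=(1-z)^{-16}+(1+z)^{-16}$ on $(-1,1)$. Since $w=1-|z|$ is at most both $1-z$ and $1+z$,
$$\tfrac12\Phi(z+\eta_hw)+\tfrac12\Phi(z-\eta_hw)\le(1+C\eta_h^2)\Phi(z).$$
By symmetry and convexity, the value of $\mathbb E\,\Phi(y/R_t)$ at the midpoint of $J$ is therefore at most $1+C\eta_h^2$ times its average at the two endpoints. As $\sum_h\eta_h^2=1/4$, all these expectations are bounded by a constant. Finally, $w_J(t)^{-16}\le\Phi(\bar y/R_t)$, and one more use of convexity finishes the proof. ∎

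*Proof of Lemma 1.* The first claim follows from $\beta(j)\le j$. Point $t$ is wrapped with probability at most $R_t/m$. Each request has $\sum_{h:\rho_h\ge1}\rho_h^{-1/2}<4$, so $R_t/m\le4(\sum_{\mathcal R}\mu(t)^2)^{1/2}$. This gives the second claim.

For the third claim, fix $J$ of length $2^h$ and write $Z=Z_J$. Define
$$\delta_s=\frac{2\sigma_h(s)w_J(s)}m,\qquad \xi_s=\big(Z(s)-Z(s-1)\big)\operatorname{sgn}Z(s-1)+\delta_s\mathbf 1[Z(s-1)\ne0].$$
The $\xi_s$ are martingale differences with $|\xi_s|\le2$ and conditional variance at most $3/(2m_h)$. Looking at the last visit of $Z$ to zero gives
$$|Z(t)|\le1+\max_{0\le u\le t}\sum_{s\in(t-u,t]}(\xi_s-\delta_s).\tag{2}$$

For a power of two $\tau\ge m$, let
$$M_\tau=m_h\max_{u\le\min(8\tau,t)}\Big|\sum_{s\in(t-u,t]}\xi_s\Big|,\qquad \nu_\tau=\sqrt{\tau m_h}.$$
For $u$ martingale differences bounded by $2$ with conditional variances at most $v$, the Burkholder–Rosenthal inequality [8] bounds the $L^{20}$ norm of the largest absolute partial sum by $C(\sqrt{uv}+1)$. A suffix sum is a difference of two partial sums, so $\|M_\tau\|_{20}\lesssim\nu_\tau$.

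For $\tau\in[m,t/4]$, let $(I,d_\tau,\mu)$ be the request of length $\tau$ that serves $t$. Put $D_\tau=m_h\sum_{s\in I^-}\delta_s$, and note that $I^-\subseteq(t-4\tau,t]$. Split the maximum in (2) into the ranges $u<4m$ and $4\tau\le u<8\tau$. This gives
$$m_h^2\,\mathbb EZ(t)^2\lesssim m\,m_h+\sum_\tau\mathbb E(M_\tau-D_\tau)_+^2.\tag{3}$$

Fix $\tau$ and write $\rho=\rho_h=\nu_\tau^2/d_\tau^2$. If $\rho<1$, the corresponding term of (3) is $O(\nu_\tau^2)=O(\rho d_\tau^2)$.

Suppose $\rho\ge1$. Then
$$\sigma_h(s)\ge m\mu(s)\min\Big\{\rho^{-1/4},\ \frac{2^{3h/4}}{32\,m\max\mu}\Big\}.$$
Summing over $s$ and using (1), we obtain
$$\alpha:=\frac{m_h}m\sum_{s\in I^-}\sigma_h(s)\ \ge\ \nu_\tau\min\Big\{\rho^{1/4},\ \frac{(\tau/m)^{1/4}}{64}\Big\}.$$
The ratio $D_\tau/(2\alpha)$ is an average of the $w_J(s)$ with deterministic weights. Jensen's inequality and Lemma 2 thus give $\mathbb ED_\tau^{-16}\lesssim\alpha^{-16}$. Using $(M-D)_+^2\le M^{10}/D^8$ and Cauchy–Schwarz,
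$$\mathbb E(M_\tau-D_\tau)_+^2\lesssim\nu_\tau^2\Big(\frac{\nu_\tau}\alpha\Big)^8\lesssim\frac{d_\tau^2}\rho+\frac{m_hm^2}\tau.$$

For each request we have $\sum_h\min(\rho_h,1/\rho_h)\le4$. Also $\sum_hm_h\le m$ and $\sum_{\tau\ge m}1/\tau\le2/m$. Summing (3) over $h$ yields
$$\sum_hm_h^2\max_{|J|=2^h}\mathbb EZ_J(t)^2\lesssim m^2+B^2.$$
By Cauchy–Schwarz and Parseval's identity for the Haar basis,
$$\Big(\sum_j|L_j(t)-t/m|\Big)^2\le m\sum_J\frac{Z_J(t)^2}{|J|}.$$
There are $m_h$ intervals of length $2^h$, so the expectation of the right side is $O(m^2+B^2)$. ∎

### 2.2 Choosing the requests

For a nonempty set $S\subseteq[n]$, let $G(S)$ be the total length of the dyadic subintervals of $[n]$ that meet $S$. Note that $n\le G(S)\le n\log 2n$.

**Lemma 3.** *For every nonempty $S\subseteq[n]$ and every $B>0$, some family of price $O(G(S)/B)$ serves each $t\in S$ with error $O(B)$.*

To make efforts coincide, we let all long requests follow one measure $\omega$ on time. Effort must be spent *before* it is needed, so $\omega$ has to be large on the windows $I^-$. The next lemma provides such a one-sided majorizing measure.

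**Lemma 4.** *Let $n$ be any power of two. Let $\mathcal T$ be a family of dyadic subintervals of $[n]$ that have windows, and let $G=\sum_{I\in\mathcal T}|I|$. There is a probability measure $\omega$ on $[n]$ such that, for all $t$,*
$$\sum_{I\in\mathcal T:\,t\in I}\frac{|I|}{\omega(I^-)}\lesssim G+n.$$

*Proof.* The function $\sum_{I\in\mathcal T}|I|\pi(I)/\omega(I^-)$ is linear in the probability measure $\pi$. It is convex and continuous in $\omega$ on the set of probability measures with $\omega\ge1/(2n)$ pointwise. By the minimax theorem, it suffices to find a suitable $\omega$ for each fixed $\pi$.

Call $I\in\mathcal T$ *steep* if $\pi(I)>4\pi(I^-)$. We claim that
$$\sum_{I\text{ steep}}\sqrt{|I|\pi(I)}\lesssim\sqrt n.\tag{4}$$
View $[n]$ as a cycle and define $\Psi(\tau)=\tau^{-1/2}\sum_s\sqrt{\pi((s,s+\tau])}$, so that $\Psi(n)=\sqrt n$. For $2\tau\le n$, write $p_s=\pi((s-\tau,s])$ and $q_s=\pi((s,s+\tau])$. Then
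$$\Psi(2\tau)-\Psi(\tau)=\tau^{-1/2}\sum_s\Big[\sqrt{\frac{p_s+q_s}2}-\frac{\sqrt{p_s}+\sqrt{q_s}}2\Big].$$
Each bracket is nonnegative, and it is at least $\sqrt{q_s}/25$ when $p_s\le q_s/4$.

Let $I=(a,a+\tau]$ be steep, and apply this identity at scale $2\tau$. Every $s\in(a-\tau,a]$ has $q_s\ge\pi(I)$ and $p_s\le\pi(I^-)$. These ranges of $s$ are disjoint for different intervals of length $\tau$. So the steep intervals of length $\tau$ contribute at most $C(\Psi(4\tau)-\Psi(2\tau))$ to (4). Telescoping proves the claim.

Now set
$$\omega'=\pi+\sum_{I\text{ steep}}\sqrt{|I|\pi(I)/n}\cdot\mathrm{Unif}(I^-).$$
By (4), its total mass is $O(1)$. Moreover,
$$\sum_{I:\,\pi(I)>0}\frac{|I|\pi(I)}{\omega'(I^-)}\le4G+\sum_{I\text{ steep}}\sqrt{n|I|\pi(I)}\lesssim G+n.$$
Normalizing $\omega'$ and averaging it with the uniform measure loses only a constant factor. ∎

*Proof of Lemma 3.* Write $G=G(S)$. Let $b$ be the power of two in $[n^{0.9},2n^{0.9})$, and call the dyadic intervals of length $b$ *cells*. We make one request for each dyadic interval $I$ that meets $S$, has a window, and has $|I|\ge m$.

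*Long intervals, $|I|\ge b$.* Apply Lemma 4 to these intervals, treating each cell as a point, and spread $\omega$ uniformly within each cell. Then $\sum_{I\ni t}|I|/\omega(I^-)\lesssim G$ for all $t$. Set
$$d_I^2=\frac{B^2}G\cdot\frac{|I|}{\omega(I^-)},\qquad \mu_I(s)=\frac{|I|}{d_I}\cdot\frac{\omega(s)}{\omega(I^-)}\quad(s\in I^-).$$
Condition (1) holds because $d_I\mu_I(s)\le|I|/b\le n^{0.1}\le2(|I|/m)^{1/4}$. We have $\sum_{I\ni t}d_I^2\lesssim B^2$. By Jensen's inequality, the price of these requests is
$$\frac{\sqrt G}B\sum_s\omega(s)\Big(\sum_{I:\,s\in I^-}\frac{|I|}{\omega(I^-)}\Big)^{1/2}\le\frac{\sqrt G}B\Big(\sum_I|I|\Big)^{1/2}\le\frac GB.$$

*Short intervals, $|I|<b$.* Set $d_I=B/\sqrt{\log n}$, and let $\mu_I=1/(3d_I)$ on $I^-$. Then (1) holds and $\sum_{I\ni t}d_I^2\le B^2$. A time lies in at most three windows of each length, so it contributes at most $(\log n)/B$ to the price.

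Every contributing time lies in a cell that meets $S$ or in one of the two preceding cells. The total length of the dyadic intervals of a given length that meet $S$ is nondecreasing in that length. At least $0.1\log n$ lengths lie between $b$ and $n$, so the cells that meet $S$ have total length at most $10G/\log n$. The price of the short requests is therefore at most $30G/B$. ∎

## 3 Bin Packing with Predictions

We now state the main results. The first is the guarantee of our algorithm, Balance-and-Pack (Algorithm 2).

**Theorem 5.** *Given $S$ and $\lambda\ge\sqrt{1+H(S)}$, Balance-and-Pack satisfies, on every exchangeable input,*
$$\mathrm{Reg}(T)\lesssim\lambda\sqrt N\quad\text{for }T\in S,$$
$$\mathrm{Reg}(T)\lesssim\frac{\sqrt T\log 2T}\lambda+\sqrt{T\log 2T}\quad\text{for all }T.$$

The next two theorems, proved in Section 4, show that this is tight.

**Theorem 6.** *Let the sizes be i.i.d. uniform on $(0,1]$. For every online algorithm and every set $S$ with largest element $N$,*
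$$\Big(\mathrm{Reg}(N)+\sqrt N\Big)\Big(\max_{T\in S}\mathrm{Reg}(T)+\sqrt N\Big)\ge c\,\Gamma(S).$$

**Theorem 7.** *For every sufficiently large $N$, there is a distribution on three sizes for which every online algorithm has $\mathrm{Reg}(N)\ge c\sqrt N$.*

**Corollary 8.** *Let $N=\max S$ exceed an absolute constant. The optimal consistency is $\Theta(\sqrt{\Gamma(S)})$. For $\sqrt{1+H(S)}\le\lambda\le\sqrt{\log 2N}$, the optimal robustness subject to consistency $O(\lambda\sqrt N)$ is $\Theta(\sqrt N\log N/\lambda)$.*

*Proof.* Theorem 5 gives both upper bounds. If an algorithm has consistency $R$, then $(R+\sqrt N)^2\ge c\Gamma(S)$ by Theorem 6, and $R\ge c\sqrt N$ by Theorem 7. Hence $R\gtrsim\sqrt{\Gamma(S)}$.

For robustness, apply Theorem 6 to the set $[N]$, for which $\Gamma=N\log 2N$. Since $N\in S$, the first factor is $O(\lambda\sqrt N)$. The second factor is then $\Omega(\sqrt N\log N/\lambda)$, which dominates $\sqrt N$ for large $N$. ∎

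### 3.1 Preliminaries

Let $F_s$ be the empirical distribution function of the first $s$ items. We use three standard facts.

**(F1)** Break ties by independent random tags, and let $\mathrm{rank}_s$ be the rank of $X_s$ among the first $s$ items. Put $U_s=(\mathrm{rank}_s-\zeta_s)/s$, where the $\zeta_s$ are independent and uniform on $[0,1)$. For exchangeable items, the $U_s$ are i.i.d. uniform on $(0,1]$; see [22].

**(F2)** For $n\le T$, the variable $D=\max_{n\le s\le T}\|F_s-F_T\|_\infty$ satisfies $\mathbb ED\le2/\sqrt n$. Indeed, $\|F_s-F_T\|_\infty$ is a reverse submartingale, so Doob's inequality gives $\mathbb ED^2\le4\,\mathbb E\|F_n-F_T\|_\infty^2$. Sampling with replacement can only increase the last expectation [11]. It is then at most $1/n$ by the Dvoretzky–Kiefer–Wolfowitz inequality [13].

**(F3)** A *configuration* for sizes $q_1,\dots,q_m$ is a vector $\kappa\in\mathbb Z_{\ge0}^m$ with $\sum_i\kappa_iq_i\le1$. Let $\mathrm{LP}(q)$ be the minimum of $|z|=\sum_\kappa z_\kappa$ over $z\ge0$ with $\sum_\kappa\kappa_iz_\kappa\ge1$ for all $i$. A feasible $z$ with $|z|\le\mathrm{LP}(q)+1$ and at most $m$ nonzero entries can be found in polynomial time [12].

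### 3.2 The Balance-and-Pack algorithm

The first four items get their own bins. The rest are divided into *blocks* $(n,2n]$ for $n=4,8,\dots$, and each block uses fresh bins. Let
$$S_n=\{t\in[n]:n+t\in S\},\qquad \lambda_n=\min\{\lambda,\sqrt{\log 2n}\}.$$

> **Algorithm 2: Balance-and-Pack**, block $(n,2n]$.
>
> **Training.**
> 1. Let $\mathcal R$ be the union of the families given by Lemma 3 for the pairs (set, error)
> $$(\{n\},\ \sqrt n),\qquad (S_n,\ \lambda\sqrt N),\qquad ([n],\ \sqrt n\log(2n)/\lambda_n).$$
> Omit the second pair if $S_n$ is empty.
> 2. Let $q_i=F_n^{-1}(i/m)$ for $i\in[m]$, and compute $z$ as in (F3).
> 3. Define a growing template whose stage $k$ has $\lceil kz_\kappa\rceil$ bins of each configuration $\kappa$. Such a bin has $\kappa_i$ slots of type $i$, each of size $q_i$. Number the slots of each type in order of creation. *Layer* $k$ consists of the $k$-th slot of each type.
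>
> **Packing item $n+t$.**
>
> 4. Give $V_t=mU_{n+t}$ to Balance. If this is the $k$-th point in its bucket, the item *belongs to* layer $k$.
> 5. If the point is wrapped, give the item its own bin.
> 6. Otherwise, use the free slot of lowest type in layer $k$ that fits the item. If there is none, the item *overflows* and gets its own bin.

Stage $k$ has at least $k$ slots of each type, so it contains layers $1,\dots,k$. A template bin is counted only once it holds an item. The measure in Lemma 4 is needed only up to a constant factor, and it solves an explicit convex program. The algorithm therefore runs in polynomial time for rational sizes.

### 3.3 Analysis

**Lemma 9.** *Let $n+t\le T$, and suppose that $\mathcal R$ serves $t$ with error $B$. The expected number of bins used by the first $t$ items of the block is at most*
$$\frac tT\,\mathbb E\,\mathrm{OPT}_T+C\big(\sqrt n+P(\mathcal R)+B\big).$$

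*Proof.* Let $D$ be as in (F2) and put $\epsilon=D+1/m$. We first show that
$$\mathrm{LP}(q)/m\le\mathrm{OPT}_T/T+\epsilon.\tag{5}$$
The empirical distribution function of the $q_i$ is $\lfloor mF_n\rfloor/m\ge F_T-\epsilon$. Couple the $u$-quantile of the $q_i$ with the $(u+\epsilon)$-quantile of the items. This gives weights $f_{is}\ge0$ of total mass at least $1-\epsilon$, supported on pairs with $q_i\le X_s$, such that $\sum_if_{is}\le1/T$ and $\sum_sf_{is}\le1/m$.

In an optimal packing of all $T$ items, replace item $s$ by a slot of type $i$ with probability $Tf_{is}$, and delete it otherwise. Scale the expected number of bins of each configuration by $m/T$. The result costs at most $m\,\mathrm{OPT}_T/T$ and covers type $i$ to extent $m\sum_sf_{is}$. Singleton bins cover the remainder at cost at most $m\epsilon$. This proves (5).

Now put $k=\lceil t/m\rceil$. Every nonempty bin is covered by one of four counts.

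*Bins of stage $k$.* There are at most $k|z|+m$ of these. By (5) and $|z|\le m+1$, this is at most $(t/T)\mathrm{OPT}_T+tD+O(\sqrt n)$.

*Items belonging to layers above $k$.* There are $\sum_j(L_j(t)-k)_+$ of these. By (F1) and Lemma 1, the expectation is $O(m+B)$.

*Wrapped items.* Their expected number is at most $4P(\mathcal R)$.

*Overflows in layers $1,\dots,k$.* At most $m$ items belong to a layer, so a layer with an overflow has a free slot. Let $i$ be its largest free type. By the rule in step 6, all of its overflowing items and the $m-i$ items in its higher slots are larger than $q_i$.

An item with $X_s>q_i$ has $U_s\ge F_s(q_i)\ge i/m-2D$. If it is unwrapped, its bucket is therefore at least $i-2mD$. The items of a layer come from distinct buckets, so the layer has at most $m-i+2mD+1$ such items. Hence it has at most $2mD+1$ overflows, and the total is at most $k(2mD+1)$.

Adding the four counts and applying (F2) proves the lemma. ∎

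*Proof of Theorem 5.* Set $G(\emptyset)=0$. We first check that
$$\sum_nG(S_n)\lesssim\Gamma(S).\tag{6}$$
Suppose a dyadic interval $(a,a+\tau]$ inside a block meets $S$. Then $\tau\le a\le N$, and every time in $(a-\tau,a]$ is less than $2\tau$ steps before an element of $S$. So such intervals of length $\tau$ have total length at most $\sum_i\min(g_i,2\tau)$. Summing over powers of two $\tau\le N$ gives (6).

Put $A=\lambda\sqrt N\ge\sqrt{\Gamma(S)}$. Since $G(\{n\})<2n$ and $G([n])=n\log 2n$, Lemma 3 bounds the price in block $(n,2n]$ by $O(\lambda_n\sqrt n+G(S_n)/A)$. The last time of each block is served with error $O(\sqrt n)$. Summing Lemma 9 over the blocks gives
$$\mathrm{Reg}(T)\lesssim\lambda_T\sqrt T+\frac1A\sum_{n<T}G(S_n)+B_T,\tag{7}$$
where $B_T$ is the error with which $T$ is served in its own block.

If $T\in S$, then $B_T\lesssim A$. By (6), all three terms of (7) are then $O(A)$.

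For arbitrary $T$, the third pair in step 1 gives $B_T\lesssim\sqrt T\log(2T)/\lambda+\sqrt{T\log 2T}$. The first term of (7) is at most $\sqrt{T\log 2T}$. For the second term,
$$\sum_{n<T}G(S_n)\lesssim\min\{\Gamma(S),\,T\log 2T\}\le A\sqrt{T\log 2T}.\qquad∎$$

### 3.4 A loss function for horizon predictors

Anand, Ge, Kumar and Panigrahi [2] score a predictor of the input length by the guarantee of the online algorithm that uses it. Applying this technique to Theorem 5 gives a loss for set-valued predictors. Suppose that all horizons are at most $N$ and that all predicted sets have largest element $N$. Define
$$\mathrm{loss}(S,T)=\Gamma(S)+N\log(2N)\cdot\mathbf 1[T\notin S].$$

**Corollary 10.** *Let a feature vector $x$ and the horizon $T$ be jointly distributed, with the items exchangeable given $(x,T)$. Given a predictor $S(\cdot)$ and a number $\Delta\ge\mathbb E\,\mathrm{loss}(S(x),T)$, one can achieve expected regret $O(\sqrt\Delta)$.*

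*Proof.* Run Algorithm 2 with $\lambda^2N=\Gamma(S(x))+\Delta$. By Jensen's inequality, the event $T\in S(x)$ contributes $O(\sqrt\Delta)$. Its complement has probability $\delta\le\min\{1,\Delta/(N\log 2N)\}$. It contributes $O(\delta N\log(2N)/\sqrt\Delta+\delta\sqrt{N\log 2N})$, which is also $O(\sqrt\Delta)$. ∎

## 4 Lower Bounds

### 4.1 The entropy bound

Let the sizes be i.i.d. uniform. Define
$$\varepsilon_s=\begin{cases}+1&\text{if }X_s\in(1/2,2/3),\\-1&\text{if }X_s\in(1/3,1/2),\\0&\text{otherwise.}\end{cases}$$
Items with $\varepsilon_s\ne0$ are called *medium*. For these, put $x_s=6|X_s-1/2|$, which is uniform on $(0,1)$ and independent of the sign. Put $x_s=0$ for the other items. For $s\le N$, let $s^+$ be the first element of $S$ that is at least $s$.

A good packing must pair most medium items with items of opposite sign that are close in both size and time. The following test function limits how well this can be done.

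**Lemma 11.** *Suppose $\Gamma(S)\ge C_0N$ for a sufficiently large constant $C_0$, and let $1\le r\le3\sqrt N$. There are a deterministic probability measure $\omega$ on the positive integers and a function $f(s,x)$, depending on the items, such that $f(0,\cdot)=0$,*
$$|f(s,x)-f(s-1,x)|\le C\omega(s),\qquad |f(s,x)-f(s,x')|\le Cr|x-x'|,$$
*and*
$$\mathbb E\sum_{s\le N}\varepsilon_sf(s^+,x_s)\ge c\sqrt{r\,\Gamma(S)}.$$

*Proof.* We proceed in five steps.

**Step 1: the measure.** Let $n$ be the least power of $8$ with $n\ge N$. Let $\mathcal T$ be the family of $8$-adic subintervals of $[n]$ that meet $S$ and have length at least $n^{3/4}$. Put $G=\sum_{I\in\mathcal T}|I|$.

Exactly $\sum_i\min(g_i,\tau)$ times $s$ satisfy $s^+-s<\tau$. Each lies in an $8$-adic interval of length $\tau$ that meets $S$, or in the preceding one. So the intervals of length $\tau$ that meet $S$ have total length at least $\frac12\sum_i\min(g_i,\tau)$. This quantity is nondecreasing in $\tau$, and its sum over $\tau=1,8,\dots,n$ is $\Omega(\Gamma(S))$. At least a quarter of these lengths are at least $n^{3/4}$. Hence $G\gtrsim\Gamma(S)$.

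Let $\omega_0$ maximize $\sum_{I\in\mathcal T}|I|\ln\omega_0(I)$ over probability measures on $[n]$. Differentiating toward the point mass at $s$ gives $\sum_{I\ni s}|I|/\omega_0(I)\le G$. Let $\omega$ be the average of $\omega_0$ and the uniform measure, and put $u_I^2=|I|/(2G\omega(I))$. Then
$$\omega(I)\ge\frac{|I|}{2n},\qquad \sum_{I\in\mathcal T:\,s\in I}u_I^2\le1\quad\text{for all }s.\tag{8}$$

**Step 2: most intervals are good.** Call $I\in\mathcal T$ *good* if each of its eight children meets $S$ and carries between $1/16$ and $1/4$ of $\omega(I)$.

Children that miss $S$, of intervals that meet $S$, are pairwise disjoint. So the intervals that fail the first condition have total length at most $8n$.

For the second condition, let $p_I$ be the distribution of the mass $\omega(I)$ among the children of $I$. The chain rule for relative entropy (in nats) gives
$$\sum_I|I|\,\mathrm{KL}(\mathrm{Unif}[8]\,\|\,p_I)=n\,\mathrm{KL}(\mathrm{Unif}[n]\,\|\,\omega)\le n\ln2,$$
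where the sum is over all $8$-adic intervals of length at least $8$. By Pinsker's inequality, an interval that fails the second condition has divergence at least $1/128$. Such intervals therefore have total length $O(n)$.

Since $n<8N$, the good intervals have total length at least $G/2$ when $C_0$ is large enough.

**Step 3: the bumps.** For a good interval $I$ with first child $I_1$ and last child $I_8$, define $\theta_I(0)=0$ and
$$\theta_I(s)-\theta_I(s-1)=\omega(s)\Big(\frac{\mathbf 1[s\in I_1]}{\omega(I_1)}-\frac{\mathbf 1[s\in I_8]}{\omega(I_8)}\Big).$$
Thus $\theta_I$ takes values in $[0,1]$, vanishes outside $I$, and equals one on the six middle children.

Let $\psi$ be the piecewise linear function with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$, and zero elsewhere. On $[0,1]$, the function $\psi$ is orthogonal to affine functions, and $\psi'$ is orthogonal to constants.

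Let $\ell_I$ be the power of two in $(\omega(I)/(2r),\,\omega(I)/r]$. Divide $[0,1]$ into intervals $J$ of length $\ell_I$, and let $\psi_J$ be $\psi$ with its argument rescaled to $J$. Define
$$\phi_{I,J}(s,x)=u_I\,\omega(I)\,\theta_I(s)\,\psi_J(x).$$
We measure slopes by
$$\nabla f(s,x)=\Big(\frac{f(s,x)-f(s-1,x)}{\omega(s)},\ \frac{\partial_xf(s,x)}r\Big),$$
ignoring the finitely many $x$ at which the derivative does not exist. Then $|\nabla\phi_{I,J}|\lesssim u_I$ on $I\times J$, and $\nabla\phi_{I,J}=0$ elsewhere.

If $I\subsetneq I'$ are both good, then $\omega(I)\le\omega(I')/4$ and $\ell_I\le\ell_{I'}/4$. So the bumps of $I'$ are affine in $x$ on each interval $J$ of $I$.

**Step 4: the function.** Put $Y_{I,J}=\sum_{s\le N}\varepsilon_s\theta_I(s^+)\psi_J(x_s)$. Process the good intervals from longest to shortest, and let $f_I$ be the sum of the signed bumps already chosen for the strict ancestors of $I$. Call $I\times J$ *open* if $|\nabla f_I|\le\Lambda$ on it, where $\Lambda$ is a constant fixed below. For each open $I\times J$, add $\operatorname{sgn}(Y_{I,J})\,\phi_{I,J}$ to $f$.

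Considering the last open rectangle that contains a given point shows that $|\nabla f|\le\Lambda+C$. This gives both regularity properties.

We next show that few rectangles fail to be open. Fix $s\in I$. By Step 3, the gradients of distinct bumps are orthogonal as functions of $x$. So (8) gives
$$\int_0^1|\nabla f_I(s,x)|^2dx\le C.$$
On $I\times J$, the gradient of a bump of an ancestor $I'$ varies by $O(\omega(I)/\omega(I'))$. Indeed, in its first coordinate only the factor $\psi$ varies, by $O(\ell_I/\ell_{I'})$. In its second coordinate only $\theta_{I'}$ varies, by at most $16\,\omega(I)/\omega(I')$.

These bounds decrease geometrically along the ancestors, so $\nabla f_I$ varies by at most $C$ on $I\times J$. By Chebyshev's inequality, for every outcome of the items, the fraction of $J$ for which $I\times J$ is not open is at most $\gamma=C/(\Lambda-C)^2$.

**Step 5: the gain.** Each $Y_{I,J}$ is a sum of independent symmetric terms bounded by $2$. Its variance $v_I$ does not depend on $J$. The third child of $I$ meets $S$, so every $s$ in the second child has $s\le N$ and $\theta_I(s^+)=1$. Hence
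$$v_I\gtrsim|I|\ell_I\ge\frac{|I|^2}{4nr}\gtrsim1.$$
It follows that $\mathbb EY_{I,J}^4\le3v_I^2+4v_I\lesssim v_I^2$. Hölder's inequality then gives $\mathbb E|Y_{I,J}|\ge c_1\sqrt{v_I}$ for an absolute constant $c_1$. Bounding the remaining rectangles by Cauchy–Schwarz,
$$\mathbb E\sum_{J:\ I\times J\text{ open}}|Y_{I,J}|\ge(c_1-\sqrt\gamma)\frac{\sqrt{v_I}}{\ell_I}.$$
Choose $\Lambda$ so that $\sqrt\gamma\le c_1/2$. The contribution of $I$ to the expectation in the lemma is then at least a constant times
$$u_I\,\omega(I)\sqrt{|I|/\ell_I}\ \ge\ u_I\sqrt{r|I|\omega(I)}\ =\ |I|\sqrt{r/(2G)}.$$
Summing over the good intervals gives $\Omega(\sqrt{rG})$. ∎

*Proof of Theorem 6.* Write $A=\mathrm{Reg}(N)+\sqrt N$ and $B=\max_{T\in S}\mathrm{Reg}(T)+\sqrt N\ge A$. Since $AB\ge N$, we may assume that $\Gamma(S)\ge C_0N$.

Call two medium items of opposite signs a *pair* if they share a bin. Each item is in at most one pair. In a pair, the positions $x_+$ and $x_-$ of the positive and negative items satisfy $x_+\le x_-$. Let $Q_t$ be the number of medium items that have arrived and are unpaired at time $t$.

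Let $E_t$ be the number of nonempty bins at time $t$ with no item larger than $1/2$. An unpaired negative item lies in such a bin, and each such bin holds at most two of them. Hence
$$Q_t\le4E_t+\Big|\sum_{s\le t}\varepsilon_s\Big|.$$
We have $\mathbb EE_t=\mathbb E\,\mathrm{ALG}_t-t/2$. For uniform sizes, $\mathbb E\,\mathrm{OPT}_t\le t/2+C\sqrt t$ [15]. Therefore $\mathbb EQ_t\lesssim\mathrm{Reg}(t)+\sqrt t$. It also follows that
$$\mathbb E\sum_{\text{pairs at time }N}(x_--x_+)\le\mathbb E\Big|\sum_{s\le N}\varepsilon_sx_s\Big|+\mathbb EQ_N\lesssim A.$$

Apply Lemma 11 with $r=\lceil B/A\rceil$. This is at most $3\sqrt N$, because $\mathrm{Reg}(T)\le N$ on $S$. We bound $\sum_s\varepsilon_sf(s^+,x_s)$ pair by pair. A pair with arrival times $s<s'$ contributes at most
$$Cr(x_--x_+)+C\sum_{i:\ s\le T_i<s'}\omega((T_i,T_{i+1}]).$$
For each $i$ in this sum, item $s$ is counted in $Q_{T_i}$. An item that is still unpaired at time $N$ contributes at most $\max|f|\le C$. Taking expectations,
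$$\sqrt{r\,\Gamma(S)}\lesssim rA+\sum_{i<K}\omega((T_i,T_{i+1}])\,\mathbb EQ_{T_i}+\mathbb EQ_N\lesssim rA+B\le3B.$$
Thus $\Gamma(S)\lesssim B^2/r\le AB$. ∎

### 4.2 A known horizon

The last bound uses a rare item type, as Arlotto and Gurvich [4] do for the multisecretary problem.

*Proof of Theorem 7.* An item is *rare*, with size $1/3$, with probability $N^{-1/2}$. Otherwise its size is $3/5$ or $2/5$, with equal probability. The *surplus* of a set of items is the number of size $3/5$ minus the number of size $2/5$. Let $t=\lfloor0.9N\rfloor$.

By Chebyshev's inequality and the central limit theorem, each of the following events has probability bounded below by a positive constant:

- $\mathcal E$: the first $t$ items include between $0.8\sqrt N$ and $\sqrt N$ rare items, and their surplus is at most $\sqrt N$ in absolute value.
- $\mathcal E^+$: the remaining items include at most $0.2\sqrt N$ rare items, and their surplus is at least $3\sqrt N$.
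- $\mathcal E^-$: the remaining items include at most $0.2\sqrt N$ rare items, and their surplus is at most $-3\sqrt N$.

The last two events are independent of the packing at time $t$. Condition on $\mathcal E$ and on this packing.

Suppose that at least $0.4\sqrt N$ rare items share a bin with another rare item. They occupy at least $0.4\sqrt N/3$ bins, none of which can take an item of size $3/5$. On $\mathcal E^+$, the optimum equals the number of items of size $3/5$. So the algorithm uses $\Omega(\sqrt N)$ extra bins.

Otherwise, at least $0.4\sqrt N$ bins hold exactly one rare item. On $\mathcal E^-$, at least $0.2\sqrt N$ of them still do at time $N$. Give rare items weight $1/3$ and all other items weight $1/2$, and let $W$ be the total weight. Every bin has weight at most $1$, and a bin with exactly one rare item has weight at most $5/6$. So $\mathrm{ALG}_N\ge W+\sqrt N/30$. On the other hand, the total surplus is negative, so bins of the forms $\{\frac35,\frac25\}$, $\{\frac25,\frac25\}$ and $\{\frac13,\frac13,\frac13\}$ give $\mathrm{OPT}_N\le W+2$.

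In both cases the algorithm loses $\Omega(\sqrt N)$ bins with constant probability. Since $\mathrm{ALG}_N\ge\mathrm{OPT}_N$ always holds, the theorem follows. ∎

## 5 Conclusion, Limitations, and Future Work

The value of a set-valued horizon prediction in stochastic bin packing is determined by the entropy of its gaps, and the cost of relying on it obeys a product law. Our bounds hold in expectation, and we have not optimized their constants. They are worst-case over size distributions, so particular distributions may allow smaller regret. One open direction is to find the optimal expected regret when the prediction is an arbitrary probability distribution over horizons. Another is to treat vector-valued items, where ranks no longer reduce the problem to one dimension.
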